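# Power Down! The Exact Attack Budget of Variable Power Operators in the Two-Community Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable power operator is a weighted sum $\sum_{k\le r}\theta_kA^{[k]}$ of the distance matrices of a graph. It was proposed as a graph convolution that resists topological attacks. We determine how large an attack its leading eigenvectors withstand. The setting is the sparse two-community block model with mean degree $d$ and signal $\mu$, where $\mu^2>d$, and order $r\sim\kappa\log_d n$ with $0<\kappa<1/4$. For bounded weights that do not cancel the two leading eigenvalues, there is a sharp threshold at
$$\frac{C}{\Lambda}\cdot\frac{|q(\mu)|}{\max_{|z|=\sqrt d}|q(z)|},\qquad q(z)=\sum_{k=1}^r\theta_kz^k,$$
edge changes. Here $C$ is an explicit constant and $\Lambda$ is an explicit scale of order $\log n/d^{\log^*n}$. The same formula, with another constant, counts affected vertices and closes a logarithmic gap left by Stephan and Massoulié. Learning the weights cannot improve on the single matrix $A^{[r]}$. Just above its threshold, one attack decorrelates any fixed number of eigenvectors at both ends of the spectrum from the communities, for all nontrivial real weights at once.

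## 1 Introduction

Spectral methods on sparse graphs are easily misled by a few atypical neighborhoods. Graph powering addresses this by linking vertices according to their distance. Jin, Chang, Zhu and Sojoudi (2021) attached a trainable weight to each distance and used the resulting operator to defend graph convolutional networks. Their theory concerns the following model, which we take with independent labels, as in the works it builds on.

**Definition 1 (Stochastic block model).** Each of $n$ vertices receives an independent uniform label $\sigma_v\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge of $G$ independently, with probability $(d+\mu\sigma_u\sigma_v)/n$. The constants satisfy $|\mu|<d$. The signal-to-noise ratio is $\tau=\mu^2/d$, and the community direction is $\chi=\sigma/\sqrt n$.

**Definition 2 (Variable power operator; Jin et al. 2021).** Let $A^{[k]}$ be the 0–1 matrix of pairs at distance exactly $k$. For $\theta\in\mathbb R^{r+1}$, put $A_\theta=\sum_{k=0}^r\theta_kA^{[k]}$.

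Throughout, we work in the regime of their spectral separation theorem:
$$\tau>1,\qquad r\sim\kappa\log_dn,\qquad 0<\kappa<1/4.\tag{1}$$
Note that $1<\tau<d$. Put $\alpha=\frac\kappa2\log_d\tau$, so that $\tau^{r/2}=n^{\alpha+o(1)}$ and $2\alpha<\kappa$.

### 1.1 Why Is Spectral Separation Not Enough?

Spectral separation says that $A_\theta$ has two dominant eigenvalues, and that the second eigenvector correlates with $\chi$. It describes the clean graph. To measure robustness, one must also count the changes needed to destroy it.

**Definition 3 (Attack).** An attack inserts and deletes edges, with full knowledge of $G$, $\sigma$ and $\theta$. Its *edge budget* is the number of altered pairs. Its *vertex budget* is the number of their endpoints. We set $\nu=2$ for edge budgets and $\nu=1$ for vertex budgets. Tildes denote objects in the attacked graph.

For $A^{[r]}$ and $\kappa<1/12$, Stephan and Massoulié (2019) proved that a vertex budget $o(\tau^{r/2}/\log n)$ is harmless, and that this is optimal up to a factor $\log n$. Their result leaves the true order open. It also says nothing about signed weights, which might cancel the effect of an attack while keeping the signal.

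### 1.2 Can Better Weights Help?

**What is the exact budget that breaks $A_\theta$, and which weights make it largest?**

The weights enter the answer through
$$q(z)=\sum_{k=1}^r\theta_kz^k,\qquad \|q\|=\max_{z\in\mathbb C,\ |z|=\sqrt d}|q(z)|.$$
Call a deterministic sequence of weights *regular* if $\max_k|\theta_k|\le1$, $|q(d)|=\Omega(d^r)$ and $|q(\mu)|=\Omega(|\mu|^r)$. The last two conditions prevent cancellation of the leading eigenvalues. The distance matrix $A^{[r]}$ and the graph power $\sum_{k\le r}A^{[k]}$ are regular.

The graph enters through the size of its largest neighborhoods. Let $Z_j$ be the generation sizes of a Poisson($d$) branching process, let $W=\lim_jZ_j/d^j$, and let $\psi(s)=\log\mathbb Ee^{sW}$. Define
$$\Lambda=\frac{\log n}{s_n},\qquad\text{where }\psi(s_n)=\log n.$$
We show that $\Lambda=\Theta(\log n/d^{\log^*n})$, where $\log^*$ is the iterated logarithm. Finally, put
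$$\gamma(\theta)=\frac{\tau}{\tau-1}\cdot\frac{d^{\nu/2}}{(1-\alpha)\Lambda}\cdot\frac{|q(\mu)|}{\|q\|},\qquad
\gamma^*=\frac{\tau}{\tau-1}\cdot\frac{d^{\nu/2}}{(1-\alpha)\Lambda}\cdot\tau^{r/2}.\tag{2}$$
Thus $\gamma^*$ is the value of $\gamma(\theta)$ for $A^{[r]}$.

A symmetric matrix is *$(K,\varepsilon)$-blind* if $|\langle\phi,\chi\rangle|\le\varepsilon$ for every unit eigenvector $\phi$ belonging to one of its $K$ largest or $K$ smallest eigenvalues. We write w.h.p. for "with probability tending to one".

**Theorem 4 (Exact attack budget).** *Assume (1). Fix $\varepsilon\in(0,1)$, $K\ge2$, either kind of budget, and regular weights. Then w.h.p.:*

**(i)** *After every attack of budget at most $(1-\varepsilon)\gamma(\theta)$, the unit eigenvector $\phi$ of $\tilde A_\theta$ whose eigenvalue has the second largest modulus satisfies $\langle\phi,\chi\rangle^2=1-1/\tau+o(1)$.*

**(ii)** *Some attack of budget at most $(1+\varepsilon)\gamma(\theta)$, using only insertions, makes $\tilde A_\theta$ $(K,\varepsilon)$-blind.*

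The correlation therefore keeps its clean value up to the threshold and then drops to zero.

To compare weights, consider the polynomial
$$Q(\zeta)=\zeta^rq(\sqrt d/\zeta).$$
The maximum principle at $\zeta=\sqrt d/\mu$ gives Bernstein's inequality $|q(\mu)|\le\tau^{r/2}\|q\|$. Hence $\gamma(\theta)\le\gamma^*$. For example, the graph power has
$$\frac{\gamma(\theta)}{\gamma^*}\longrightarrow\frac{1-d^{-1/2}}{1-\mu^{-1}}<1.$$
The next theorem shows that irregular weights do not help either.

**Theorem 5 (One attack breaks all weights).** *Assume (1). Fix $\varepsilon\in(0,1)$, $K\ge2$ and either kind of budget. W.h.p. there is a single attack of budget at most $(1+\varepsilon)\gamma^*$ that makes $\tilde A_\theta$ $(K,\varepsilon)$-blind for every $\theta\in\mathbb R^{r+1}$ with $(\theta_1,\dots,\theta_r)\neq0$. The attack only inserts edges, and uses neither the labels nor the weights.*

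In particular, the defender may retrain the weights on the attacked graph, even with the true labels, without restoring any of these eigenvectors.

Section 2 develops the robustness certificate and Section 3 the matching attack. The proofs are in the Appendix.

### 1.3 Related Works

**Spectral separation.** Massoulié (2014) proved separation for the matrix of self-avoiding path counts. Bordenave, Lelarge and Massoulié (2015) treated the nonbacktracking matrix. Abbe et al. (2018) and Stephan and Massoulié (2019) transferred separation to distance matrices, and Jin et al. (2021) considered weighted sums. Our analysis of the clean graph uses their methods. We include it because we need exact constants and all distances $k\le r$ at once.

**Attacks on powered graphs.** The closest result is Theorem 6 of Stephan and Massoulié (2019), described above, which also covers more than two communities. Abbe and Ralli (2020) proved comparable perturbation bounds for graph powers and analyzed planted cliques. Both papers group vertices by their distance to the attacked set, and we start from that idea. Theorem 4 shows that the threshold for $A^{[r]}$ has order $\tau^{r/2}d^{\log^*n}/\log n$, so neither earlier bound is tight. It also gives the leading constant and its dependence on the weights. Iterated logarithms appear as well in the maximum degree of fixed powers of random graphs (Frieze and Raut 2024).

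**Robust recovery by other methods.** More elaborate algorithms tolerate a small constant fraction of corrupted edges whenever $\tau>1$ (Ding et al. 2021; Mohanty, Raghavendra and Wu 2024). Our lower bound is specific to the extreme eigenvectors of variable power operators.

## 2 From Weights to Hankel Matrices: A Robustness Certificate

Set $h_k=\theta_kd^{k/2}$ for $1\le k\le r$ and $h_k=0$ otherwise. Put
$$\eta=\max_k|h_k|,\qquad H_t=(h_{i+j+t})_{i,j\ge0}\quad(t\ge1).$$
Then $Q(\zeta)=\sum_kh_k\zeta^{r-k}$. Parseval's identity gives $\eta\le\|q\|$ and $\|H_t\|\le\|q\|$.

**The clean spectrum.** Up to a small error, all distance matrices are combinations of the same two rank-one matrices. These can be chosen to avoid any small set of vertices.

**Proposition 6.** *Assume (1). W.h.p., for every vertex set $\mathcal N$ with $|\mathcal N|\le d^{3r/2}$, there are orthogonal vectors $w_1,w_2$ vanishing on $\mathcal N$ such that*
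$$\big\|A^{[k]}-d^kw_1w_1^\top-\mu^kw_2w_2^\top\big\|\le n^{o(1)}d^{k/2}\qquad(0\le k\le r),$$
$$\|w_1\|^2\to\frac d{d-1},\qquad\|w_2\|^2\to\frac\tau{\tau-1},\qquad\langle w_1,\chi\rangle\to0,\qquad\langle w_2,\chi\rangle\to1.$$
*The estimates are uniform in $\mathcal N$.*

The community eigenvalue is thus about $\frac\tau{\tau-1}q(\mu)$. This is the value that an attack must exceed in modulus.

**The effect of an attack.** Suppose that an attack brings the roots of two distant trees to distance $t$. Generation $i$ of one tree then interacts with generation $j$ of the other through $\theta_{i+j+t}$. After rescaling, this interaction is $H_t$. We split the neighborhood of an arbitrary attack into trees and bound their total size, obtaining the following certificate.

**Proposition 7.** *Assume (1), and let $\gamma=n^{\alpha+o(1)}$ be a deterministic integer. W.h.p., for every attack of budget at most $\gamma$ and every $\theta\in\mathbb R^{r+1}$,*
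$$\|\tilde A_\theta-A_\theta\|\le(1-\alpha+o(1))\,\gamma\Lambda\,d^{-\nu/2}\,\|q\|.$$

## 3 From Heavy Vertices to an Optimal Attack

**Choice of targets.** Let $S_j(v)$ be the set of vertices at distance $j$ from $v$ in $G$. The attack connects vertices whose spheres are unusually large.

**Proposition 8.** *Assume (1). Fix $0<b<1-\alpha$ and let $\gamma=n^{\alpha+o(1)}$ be a deterministic integer. W.h.p. there are $2\gamma$ vertices $o$, at pairwise distances greater than $3r$, such that*
$$|S_j(o)|\ge b\Lambda d^j\qquad\text{for all }\ \ell\le j\le r,\quad\text{where }\ell=\lceil(\log\log n)^2\rceil.$$

**The attack.** Call these vertices *roots*. Put $m=\lceil\gamma^{1/3}\rceil$ and $m'=\lceil\gamma^{2/3}\ell^{-1/4}\rceil$. Insert the following graphs on disjoint sets of roots.

- **$K$ auxiliary gadgets.** Each is a complete bipartite graph with $m$ hubs on each side, together with $m'$ pendant roots attached to every hub. Their total cost is $o(\gamma)$.
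- **One main gadget.** It uses the remaining budget. It is a star for edge budgets and a clique for vertex budgets. In both cases it contains $(1-o(1))\gamma$ roots at mutual distance $\nu$.

The main gadget attains the sharp constant. The auxiliary gadgets prevent signed weights from pushing all the spurious eigenvalues to one end of the spectrum.

Let $\beta(\theta)$ be the largest number such that $\tilde A_\theta-A_\theta$ has $K$ eigenvalues at least $\beta(\theta)$ and $K$ eigenvalues at most $-\beta(\theta)$.

**Proposition 9.** *Fix $\rho\in(0,1)$. On the event of Proposition 8, for large $n$, this attack satisfies*
$$\beta(\theta)\ge\gamma^{1/4}\eta,\qquad \beta(\theta)\ge(b-o(1))\,\gamma\Lambda\,d^{-\nu/2}\Big(|Q(\zeta)|-\rho^{\,r-o(r)}\eta\Big),$$
*uniformly over all $\theta\in\mathbb R^{r+1}$ and all complex $\zeta$ with $|\zeta|=\rho$.*

## 4 Conclusion

In regime (1), the robustness of a regular variable power operator is governed by the ratio $|q(\mu)|/\|q\|$. Putting all the weight on the largest distance is asymptotically optimal among all real weights. Even then, fewer than $n^{1/8}$ inserted edges displace the community eigenvector.

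The results concern the operator of Definition 2, a fixed number of extreme eigenvectors, and linear correlation with the labels. They do not cover the degree normalization, feature-based pruning or node features used in the networks of Jin et al. (2021). The community direction also remains available deeper in the spectrum, so the theorems do not rule out defenses that first discard localized eigenvectors.

# Appendix

## A Estimates on Neighborhood Growth

Constants $c,C>0$ may depend on the fixed parameters, and $\tilde O$ hides powers of $\log n$. Paths are self-avoiding. Note that $d^\ell=n^{o(1)}$ and that $d^\ell$ exceeds every power of $\log n$.

Averaging over labels one leaf at a time shows that a fixed forest with $e$ edges lies in $G$ with probability exactly $(d/n)^e$. Every edge probability is at most $2d/n$. Hence a fixed graph $F$ with $e$ edges and cycle rank $g$ satisfies
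$$\mathbb P(F\subseteq G)\le2^g(d/n)^e.\tag{3}$$

Let $f(t)=d(e^t-1)$, so that $\log\mathbb Ee^{tZ_j}=f^{\circ j}(t)$. Since $f(t)\le dte^t$, induction gives $f^{\circ i}(cd^{-j})\le2cd^{i-j}$ for $i\le j$ and a small constant $c$. Fatou's lemma gives $\psi(c)<\infty$. The branching identity
$$\psi(ds)=f(\psi(s))\tag{4}$$
then shows that $\psi$ is finite everywhere. It is convex, with $\psi(0)=0$ and $\psi'(0)=1$.

**Lemma 10.** *Fix $\epsilon\in(0,1)$ and $b>0$.*

*(a) $s_n=\Theta(d^{\log^*n})$.*

*(b) $\psi((1-\epsilon)s_n)=O((\log n)^{1-\epsilon})$ and $\psi((1+\epsilon)s_n)=\Omega((\log n)^{1+\epsilon})$.*

*(c) $\mathbb P(Z_\ell\ge b\Lambda d^\ell)\ge n^{-b-o(1)}$.*

*Proof.* (a) We have $f(t)\ge dt$ for $t\ge0$, and $e^t\le f(t)\le\frac12e^{2t}$ for large $t$. So $\psi(d^j)=f^{\circ j}(\psi(1))$ lies between exponential towers of heights $j-C$ and $j+C$. Thus $\log_ds_n=\log^*n+O(1)$.

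(b) By (4), $\log(1+\psi(s)/d)=\psi(s/d)$ is convex and vanishes at zero. Therefore
$$1+\psi((1-\epsilon)s_n)/d\le(1+(\log n)/d)^{1-\epsilon},$$
and the reverse inequality holds with $1+\epsilon$ in place of $1-\epsilon$.

(c) We use Cramér's change of measure. Choose $s$ with $\psi'(s)=(b+2\epsilon)\Lambda$. Then $s\to\infty$. Also $s\le(1+o(1))s_n$, by (b) and the inequality $\psi'(t)\ge\psi(t)/t$.

Differentiating (4) gives $\psi'(s)=e^{\psi(s/d)}\psi'(s/d)$, so $\log\psi'(s)=\sum_{j\ge1}\psi(s/d^j)$. Hence
$$\frac{\psi''(s)}{\psi'(s)}=\sum_{j\ge1}d^{-j}\psi'(s/d^j)\le\frac{\psi'(s/d)}{d-1}=o(\psi'(s)).$$
Under the law tilted by $e^{sW}$, the variable $W$ therefore has mean $(b+2\epsilon)\Lambda$ and variance $o(\Lambda^2)$. Chebyshev's inequality under this law yields
$$\mathbb P(W\ge(b+\epsilon)\Lambda)\ge\tfrac12e^{-s(b+3\epsilon)\Lambda}\ge n^{-b-3\epsilon-o(1)}.$$
Given $Z_\ell$, the variable $d^\ell W$ is a sum of $Z_\ell$ independent copies of $W$. So
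$$\mathbb P\big(W\ge(b+\epsilon)\Lambda,\ Z_\ell<b\Lambda d^\ell\big)\le\exp\big(b\Lambda d^\ell\psi(d^{-\ell/2})-(b+\epsilon)\Lambda d^{\ell/2}\big).$$
This is smaller than every power of $1/n$, because $\psi(t)\sim t$ at zero. Let $\epsilon\to0$. ∎

For a rooted tree $T$ of depth at most $r$, let $T(j)$ be its $j$th generation, and define its *mass* by
$$\omega(T)=\max_{0\le j\le r}d^{-j}|T(j)|.$$
A family $(T_y)_{y\in Y}$ of such trees *hangs from* a forest $\Phi$ if the trees are vertex-disjoint and each $T_y$ meets $\Phi$ exactly in its root $y$.

**Lemma 11.** *Fix a forest $\Phi$ in the complete graph, a set $Y\subseteq V(\Phi)$, and $s,t>0$. The probability that $G$ contains $\Phi$ and a hanging family with $\sum_{y\in Y}\omega(T_y)\ge t$ is at most*
$$(d/n)^{e(\Phi)}\big((r+1)e^{\psi(s)}\big)^{|Y|}e^{-st}.$$

*Proof.* Fix the generations $j_y$ at which the masses are attained. There are at most $(r+1)^{|Y|}$ choices. With $u_y=e^{sd^{-j_y}}-1$,
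$$\exp\Big(s\sum_y\omega(T_y)\Big)=\prod_y\ \sum_{L\subseteq T_y(j_y)}u_y^{|L|}.$$
Each nonempty $L$, together with $y$, spans a tree all of whose leaves lie in generation $j_y$. We bound the right side by the corresponding sum over all hanging families of such trees in $G$. Together with $\Phi$, each family forms a forest, which is present with probability $(d/n)^e$, where $e$ is its number of edges. After taking expectations we drop the disjointness constraint, and the sum factorizes.

Let $F_j$ be the sum of $(d/n)^{e(T)}u^{|T(j)|}$ over labelled trees with a given root and all leaves in generation $j$. Then $F_0=u$ and
$$F_{j+1}\le\sum_{i\ge1}\frac{n^i}{i!}\Big(\frac dn F_j\Big)^i=e^{dF_j}-1.$$
So the factor for $y$ satisfies $\log(1+F_{j_y})\le f^{\circ j_y}(sd^{-j_y})\le\psi(s)$, by (4) and $\psi(x)\ge x$. Markov's inequality finishes the proof. ∎

Take $\Phi$ to be one vertex, $s=1$, and $T$ a breadth-first tree. With probability $1-O(n^{-10})$,
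$$|S_j(v)|\le12\,d^j\log n\qquad\text{for all }v\text{ and all }j\le r.\tag{5}$$

**Lemma 12.** *Let $\gamma=n^{\alpha+o(1)}$. W.h.p., whenever a forest $\Phi\subseteq G$ has at most $\gamma+1$ components and at most $\gamma\ell^2$ vertices, every family in $G$ hanging from it has total mass at most $(1-\alpha+o(1))\gamma\Lambda$.*

*Proof.* Specify $\Phi$ by a set of roots, a plane forest, and the labels of the other vertices. There are at most $4^N$ plane forests on $N$ vertices. Thus
$$\sum_\Phi(d/n)^{e(\Phi)}\le\sum_{i\le\gamma+1}\binom ni\sum_{N\le\gamma\ell^2}(4d)^N=\exp\big((1-\alpha+o(1))\gamma\log n\big).$$
Apply Lemma 11 with $Y=V(\Phi)$, $s=(1-\epsilon)s_n$ and $t=b\gamma\Lambda$. By Lemma 10(b), its middle factor is $\exp(o(\gamma\log n))$. Also $st=(1-\epsilon)b\gamma\log n$. The union bound tends to zero for every $b>1-\alpha$, once $\epsilon$ is small enough. ∎

## B Proof of Proposition 6

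Write $\xi_1=d$, $\xi_2=\mu$, $\chi_1=\mathbf 1/\sqrt n$ and $\chi_2=\chi$. Let $A$ be the adjacency matrix and $P=\sum_s\xi_s\chi_s\chi_s^\top$. Define $B_k(u,v)$ and $\Delta_k(u,v)$ as the sums of $\prod_eA_e$ and $\prod_e(A_e-P_e)$, respectively, over paths of length $k$ from $u$ to $v$ in the complete graph. In particular $B_0=\Delta_0=I$.

**Step 1: counting.** Fix $p$. Consider $p$-tuples of paths of length at most $r+1$ whose union $F$ is connected, has at most $e$ edges, and has cycle rank at least a fixed $g_0$. We claim that
$$\sum_{\text{tuples}}\mathbb P(F\subseteq G)=\tilde O(n^{1-g_0}d^e).\tag{6}$$

The union has at most $2p$ leaves. If its cycle rank is $g$, it can be built from one vertex in at most $g+2p$ rounds. Each round starts at an existing vertex and follows new vertices until it closes a cycle or reaches a leaf. A round has at most $(Cr)^3$ unlabelled descriptions.

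Two paths with the same endpoints differ by an element of the binary cycle space. So each path has at most $(Cr)^22^g$ choices inside $F$. By (3), the labellings of one shape contribute at most $n(2/n)^gd^e$. Summing over $g\ge g_0$ proves (6).

**Step 2: moments.** W.h.p., for all $i,j,k\le r$ and $s,t\in\{1,2\}$,
$$\|\Delta_k\|\le n^{o(1)}d^{k/2},\tag{7}$$
$$\chi_s^\top B_j\chi_t=\xi_s^j\,\mathbb 1\{s=t\}+\tilde O(d^j/\sqrt n),\tag{8}$$
$$\langle\Delta_i\chi_s,\Delta_j\chi_t\rangle=d^i\,\mathbb 1\{i=j,\ s=t\}+\tilde O(d^{i+j}/\sqrt n).\tag{9}$$

Given $\sigma$, consider a product of factors $A_e$ and $A_e-P_e$. Its mean has modulus at most the product of $P_e$ over the distinct edges. The mean is zero if some edge occurs only once, in a centered factor. For fixed even $p$, (6) therefore gives $\mathbb E\operatorname{tr}\Delta_k^p=\tilde O(nd^{pk/2})$. Since $p$ is arbitrary, (7) follows.

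In (8), the mean is $\xi_s^j\mathbb 1\{s=t\}(1+O(r^2/n))$, by averaging labels along a path. The left side of (9) is a sum over two paths with a common start. Only identical paths have nonzero mean, which gives $d^i\mathbb 1\{i=j,s=t\}(1+O(r^2/n))$.

Each left side is $1/n$ times a sum of terms of total length $L$, where $L=j$ or $L=i+j$. Vertex-disjoint terms are independent. For intersecting terms, the absolute expected products sum to $\tilde O(nd^{2L})$ by (6). The products of means obey the same bound. Indeed, a term with nonzero mean is carried by one path of some length $k\le L$, its mean has modulus at most $(d/n)^k$, and there are $\tilde O(n^{2k+1})$ intersecting pairs of such paths. The variance is thus $\tilde O(d^{2L}/n)$. Chebyshev's inequality and a union bound prove (8) and (9).

**Step 3: expansion.** Telescoping $\prod A_e$ along a path, as in Massoulié (2014), gives
$$B_k=\Delta_k+\sum_{i+j=k-1}\big(\Delta_iPB_j-\Gamma_{ij}\big).$$
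Here $\Gamma_{ij}$ collects the terms of $\Delta_iPB_j$ whose two paths share a vertex. Its squared Frobenius norm is a sum over four paths with connected union, with two additional factors of size at most $2d/n$. By (6), its mean is $\tilde O(d^{2k}/n)$. Hence w.h.p.
$$B_k=\Delta_k+\sum_s\sum_{i+j=k-1}\xi_s(\Delta_i\chi_s)(B_j\chi_s)^\top+\tilde O(d^k/\sqrt n).\tag{10}$$
Apply this to $\chi_s$ and use (8) and (9):
$$B_k\chi_s=\sum_{i\le k}\xi_s^{k-i}\Delta_i\chi_s+\tilde O(d^k/\sqrt n).\tag{11}$$
Substituting (11) into (10) yields
$$B_k=\Delta_k+\sum_s\sum_{i+j<k}\xi_s^{k-i-j}(\Delta_i\chi_s)(\Delta_j\chi_s)^\top+o(1).$$

Put $w_s=\xi_s^{-r}B_r\chi_s$. By (11), the matrix $\xi_s^kw_sw_s^\top$ equals, up to $o(1)$, the same inner sum taken over all $i,j\le r$. Each term with $i+j\ge k$ has norm $O(d^{k/2})$, by (9) and $|\xi_s|>\sqrt d$. Therefore
$$\Big\|B_k-\sum_s\xi_s^kw_sw_s^\top\Big\|\le n^{o(1)}d^{k/2}.$$
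Equations (9) and (11) also give $\|w_s\|^2\to\sum_{i\ge0}(d/\xi_s^2)^i$, the stated limits of $\langle w_s,\chi\rangle$, and $\langle w_1,w_2\rangle=\tilde O(d^r/\sqrt n)$.

**Step 4: from paths to distances.** This step follows Abbe et al. (2018) and Stephan and Massoulié (2019). Two cycles in a ball of radius $r$ give two edges outside its breadth-first tree. They yield four paths from the center whose union has cycle rank at least two. By (6), this happens with probability $\tilde O(d^{4r}/n)=o(1)$. So assume that every such ball has at most one cycle. Then the entries of $B_k$ are at most 2.

Let $M=B_k-A^{[k]}$, a nonnegative matrix. If $M(u,v)\neq0$, two paths of length at most $k$ join $u$ and $v$. Their union contains the unique cycle of both balls. Let $\delta(u)$ be the distance from $u$ to the cycle in its ball. A path of length $k$ from $u$ to $v$ takes $\delta(u)$ steps to the cycle, $i\ge1$ steps along it, and $\delta(v)$ steps away. Given $u$ and $i$, it has at most two possible exit vertices. By (5),
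$$\sum_vM(u,v)\,d^{(\delta(u)-\delta(v))/2}\le24\log n\sum_{i\ge1}d^{(k-i)/2}.$$
The Schur test gives $\|M\|=O(d^{k/2}\log n)$.

**Step 5: avoiding $\mathcal N$.** By (5) and Step 4, the entries of $w_s$ are $\tilde O(d^{r/2}/\sqrt n)$. Setting them to zero on $\mathcal N$ changes $w_s$ by $\tilde O(d^{5r/4}/\sqrt n)=o(d^{-r/2})$. Projecting $w_2$ orthogonally to $w_1$ then changes it by $o(d^{-r/2})$. These operations change $\xi_s^kw_sw_s^\top$ by $o(d^{k/2})$. ∎

## C Proof of Proposition 7

Let $U$ be the set of endpoints of altered pairs, so $|U|\le2\gamma$. Write $\operatorname{dist}$ and $\widetilde{\operatorname{dist}}$ for distances before and after the attack. The *level* $\delta(u)=\operatorname{dist}(u,U)$ is the same in both graphs.

Put $\mathcal N=\{u:\delta(u)\le r\}$. By (5) and $\tau<d$, we have $|\mathcal N|\le d^{3r/2}$. The matrix $E=\tilde A_\theta-A_\theta$ is supported on $\mathcal N\times\mathcal N$.

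**Step 1: a small skeleton.** Choose a breadth-first forest of $G[\mathcal N]$ rooted at $U$. We claim that w.h.p., for every $U$, fewer than $12\gamma$ edges of $G[\mathcal N]$ lie outside this forest.

Otherwise, add $12\gamma$ such edges to $U$ one at a time, each with the forest paths from its endpoints. Each addition starts at an existing vertex, passes through new vertices, and ends at a previously seen vertex, using at most $2r+1$ edges. There are $O(\gamma r)$ vertices in all. By (3), each addition contributes to the first moment a factor at most
$$O(\gamma^2r^3d^{2r}/n)=n^{2\alpha+2\kappa-1+o(1)}\le n^{-1/4}.$$
There are at most $(n+1)^{2\gamma}$ sets $U$, and $(n+1)^{2\gamma}n^{-3\gamma}\to0$. This proves the claim.

Let the *skeleton* $Y$ consist of $U$, the endpoints of the non-forest edges, and all their ancestors. It has at most $24\gamma$ vertices on each level. Assign each vertex of $\mathcal N$ to its nearest ancestor in $Y$, possibly itself. This partitions $\mathcal N$ into rooted trees $T_y$, $y\in Y$.

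The attack changes no edge of these trees. Within $\mathcal N$, in either graph, $T_y$ is joined to the rest only through $y$. By (5), $\omega(T_y)\le12\log n$.

**Step 2: Hankel blocks.** Call $(y,y')$ *shortened* if $\widetilde{\operatorname{dist}}(y,y')<\operatorname{dist}(y,y')$. For $u\in T_y(i)$ and $v\in T_{y'}(j)$, define
$$E'_k(u,v)=\mathbb 1\big\{(y,y')\text{ is shortened and }i+j+\widetilde{\operatorname{dist}}(y,y')=k\big\}.$$

This agrees with $\tilde A^{[k]}-A^{[k]}$ whenever $\operatorname{dist}(u,v)>k$. Indeed, if $\widetilde{\operatorname{dist}}(u,v)>k$, both entries vanish by the triangle inequality. Otherwise a shortest attacked path uses a new edge. It therefore meets $U$, stays in $\mathcal N$, and passes through $y$ and $y'$. Its length is $i+j+\widetilde{\operatorname{dist}}(y,y')$, and $(y,y')$ is shortened.

The discrepancy is thus bounded entrywise by the restriction of $2\sum_{j\le k}A^{[j]}$ to $\mathcal N$. By Proposition 6, this has norm at most $n^{o(1)}d^{k/2}$. With $E'=\sum_{k\ge1}\theta_kE'_k$, we obtain
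$$\|E-E'\|\le n^{o(1)}\eta=o(\gamma)\|q\|.\tag{12}$$

For a shortened pair, put $t=\widetilde{\operatorname{dist}}(y,y')$. The corresponding block of $E'$ is $d^{-t/2}V_yH_tV_{y'}^\top$, where the columns of $V_y$ are $d^{-i/2}\mathbf 1_{T_y(i)}$. These columns are orthogonal, so $\|V_y\|^2=\omega(T_y)$. Set
$$m_y=d^{-\delta(y)}\omega(T_y),\qquad D(y,y')=t-\delta(y)-\delta(y').$$
A shortest path for this pair uses a new edge inside $U$, so $D(y,y')\ge1$. Bounding each block by its norm gives
$$\|E'\|\le\|q\|\,\|R\|,\qquad R(y,y')=\sqrt{m_ym_{y'}}\;d^{-D(y,y')/2},\tag{13}$$
where $R$ is zero on pairs that are not shortened.

**Step 3: negligible entries.** By Step 1,
$$\sum_ym_y=O(\gamma\log n),\qquad\sum_{\delta(y)>\ell}m_y=O(d^{-\ell}\gamma\log n).$$
Hence the entries of $R$ with $\delta(y)>\ell$, $\delta(y')>\ell$ or $D(y,y')>\ell$ have total Frobenius norm $O(d^{-\ell/2}\gamma\log n)=o(\gamma)$. Discard them.

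**Step 4: vertex budgets.** The remaining entries are at most $\sqrt{m_ym_{y'}/d}$. The remaining norm is therefore at most $d^{-1/2}\sum_{\delta(y)\le\ell}\omega(T_y)$. The skeleton up to level $\ell$ carries a forest in $G$ with $|U|\le\gamma$ components and $O(\gamma\ell)$ vertices. Lemma 12 bounds the sum by $(1-\alpha+o(1))\gamma\Lambda$. With (12) and (13), this proves the case $\nu=1$.

**Step 5: edge budgets.** If $D(y,y')=1$, there is a new edge $oo'$ with $y\in S_{\delta(y)}(o)$ and $y'\in S_{\delta(y')}(o')$. For each $o$, (5) gives
$$\sum_{y\in Y:\ y\in S_{\delta(y)}(o)}m_y=O(\log^3n).$$
There are at most $\gamma$ new edges. So the entries with $D=1$ have Frobenius norm $O(\sqrt\gamma\log^3n)=o(\gamma)$. Discard these too.

Every remaining entry is at most $\sqrt{m_ym_{y'}}/d$. Its two vertices are joined by an attacked path of length at most $3\ell$ that meets $U$. This path stays in $Y$, because it could not leave a set $T_{y''}\setminus\{y''\}$ after entering it. The remaining matrix is therefore block diagonal over the components of the attacked graph induced on $\{y\in Y:\delta(y)\le3\ell\}$.

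Take a spanning tree of one component and remove its new edges. This leaves a forest in $G$ with at most $\gamma+1$ components and $O(\gamma\ell)$ vertices. By Lemma 12, the corresponding block has norm at most $(1-\alpha+o(1))\gamma\Lambda/d$. This proves the case $\nu=2$. ∎

## D Proof of Proposition 8

Since $3\kappa+2\alpha<1$, we can choose $b'\in(b,1-\alpha)$ with $2b'>1+3\kappa$. Call $o$ *heavy* if $|S_\ell(o)|\ge b'\Lambda d^\ell$.

**There are many heavy vertices.** Let $\mathcal F$ be the set of plane trees of depth $\ell$ with at most $d^{2\ell}$ vertices, of which at least $b'\Lambda d^\ell$ lie in generation $\ell$. Its branching-process probability $\pi$ is at least $n^{-b'-o(1)}$, by Lemma 10(c). The size restriction removes a superpolynomially small probability, since $\mathbb Ee^{Z_j/d^j}\le e^{\psi(1)}$.

Consider a plane forest of $t\in\{1,2\}$ trees from $\mathcal F$, with prescribed root labels. Suppose it has $N$ vertices, of which $N_0$ precede generation $\ell$, and let $c_x$ be the number of children of $x$. The number of labellings in which siblings increase is
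$$(1+O(N^2/n))\,n^{N-t}\Big/\prod_xc_x!.$$

Given the community labels inside the forest, each outside vertex independently avoids its $N_0$ interior vertices with probability $1-dN_0/n+O(N^2/n^2)$. So each labelling is the subgraph induced by the radius-$\ell$ balls of the roots with probability
$$(1+O(N^2/n))(d/n)^{N-t}e^{-dN_0}.$$
The product of the last two expressions is $1+o(1)$ times the branching-process probability of the forest.

Let $X$ count the vertices whose radius-$\ell$ ball induces a tree in $\mathcal F$. Then $\mathbb EX\sim n\pi$. Pairs at distance greater than $2\ell+1$ contribute $(1+o(1))(n\pi)^2$ to $\mathbb EX^2$. By (5), the other pairs contribute at most $n^{o(1)}\mathbb EX+o(1)$. Thus w.h.p. $X\ge n^{1-b'-o(1)}$.

By (5), greedy selection now gives $n^{1-b'-o(1)}\ge2\gamma$ heavy vertices at pairwise distances greater than $2\ell$.

**They are far apart.** Suppose that two heavy vertices have distance in $(2\ell,3r]$, and let $\Phi$ be a shortest path between them. Choose breadth-first trees of depth $\ell$ at both ends that contain the end segments of $\Phi$. Removing the edges of $\Phi$ from these trees leaves $2\ell+2$ trees hanging from $\Phi$, with total mass at least $2b'\Lambda$.

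Apply Lemma 11 with $s=(1-\epsilon)s_n$ and sum over $\Phi$. The probability that such a pair exists is at most
$$n^{1+3\kappa-2(1-\epsilon)b'+o(1)},$$
which tends to zero for small $\epsilon$.

**They keep growing.** Condition on labels with $|\sum_v\sigma_v|\le n^{2/3}$, which holds w.h.p. Explore a ball up to radius $j<r$. Suppose that it has at most $n^{1/3}$ vertices, as (5) ensures, and that $|S_j|\ge d^\ell$. Then $|S_{j+1}|$ is a sum of independent indicators with mean at least $(1-O(n^{-1/3}))d|S_j|$. By Chernoff's bound,
$$|S_{j+1}|\ge(1-\log^{-2}n)\,d\,|S_j|,$$
except with probability $\exp(-cd^\ell/\log^4n)$. Take a union bound over centers and radii. Since $(1-\log^{-2}n)^r\to1$ and $b'>b$, every heavy vertex satisfies the required bounds. ∎

## E Proof of Proposition 9

Write $E=\tilde A_\theta-A_\theta$, $\beta=\beta(\theta)$, $\lambda=b\Lambda$ and $N_t=\|H_t\|$. The matrix $H_{t+1}$ is a submatrix of $H_t$, and the first row of $H_t$ lists the $h_k$ with $k\ge t$. So
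$$N_{t+1}\le N_t,\qquad N_t^2\ge\sum_{k\ge t}h_k^2.\tag{14}$$

For a root $o$ and $x\in\mathbb C^{\{0,\dots,r\}}$, define
$$v_o(x)=\sum_ix_i\,d^{i/2}\,\frac{\mathbf 1_{S_i(o)}}{|S_i(o)|}.$$
We always have $\|v_o(x)\|^2\le d^\ell\|x\|^2$. If $x$ vanishes below index $\ell$, then $\|v_o(x)\|^2\le\|x\|^2/\lambda$.

The roots are more than $3r$ apart in $G$, so their radius-$r$ balls are more than $r$ apart. Consider an attacked path of length at most $r$ that uses a new edge and has both ends in these balls. It must run to the root of the first ball, follow new edges to a different root, and continue in $G$. Consequently, for distinct roots at distance $t$ in one gadget,
$$\langle v_o(x),Ev_{o'}(x')\rangle=d^{-t/2}\langle x,H_tx'\rangle.\tag{15}$$
The left side is zero if $o=o'$ or if the roots lie in different gadgets. We apply the min–max principle to three families of test vectors.

**Step 1: the hubs.** Choose a real unit vector $x$ with $|\langle x,H_1x\rangle|=N_1$. In one auxiliary gadget, let
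$$v=\sum_{\text{left hubs}}v_o(x)\pm\sum_{\text{right hubs}}v_o(x).$$
By (15),
$$\langle v,Ev\rangle=2m(m-1)d^{-1}\langle x,H_2x\rangle\pm2m^2d^{-1/2}\langle x,H_1x\rangle.$$
Since $N_2\le N_1$, the two choices give opposite signs, each with modulus at least $2m^2(d^{-1/2}-d^{-1})N_1$. Also $\|v\|^2\le2md^\ell$. The $K$ gadgets do not interact, so
$$\beta\ge c\,md^{-\ell}N_1\ge\gamma^{1/4}N_1\ge\gamma^{1/4}\eta.\tag{16}$$

**Step 2: the pendant roots.** For $\ell\le L<2\ell$, choose a real unit vector $x$, supported on indices at least $L$, with $|\langle x,H_3x\rangle|=N_{2L+3}$. Form the same signed sum over the pendant roots.

Pairs on opposite sides have distance 3. Pairs on the same side have distance 4, except for a fraction at most $1/m$ that have distance 2. As in Step 1, (14) and (15) give
$$\beta\ge mm'\lambda\big(cN_{2L+3}-N_{2L+1}/m\big),\qquad c=d^{-3/2}-d^{-2}.$$
Iterating over the $\ell$ values of $L$,
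$$N_{4\ell+1}\le\frac{C\beta}{mm'\lambda}+(cm)^{-\ell}N_1.$$
By (16), the last term is at most $\beta/n$. Since $mm'\ge\gamma\ell^{-1/4}$, we conclude that
$$\gamma\lambda N_{4\ell+1}\le C\ell^{1/4}\beta.\tag{17}$$

**Step 3: the main gadget.** We test with shifts of the Szegő kernel at $\zeta$. For an integer $a\in[2\ell,3\ell)$, define unit vectors in $\ell^2(\mathbb Z)$ by
$$x^a_i=\sqrt{1-\rho^2}\;\zeta^{\,i-a}\quad(i\ge a),\qquad y^a_j=\sqrt{1-\rho^2}\;\zeta^{\,r-\nu-a-j}\quad(j\le r-\nu-a),$$
with all other entries zero. Let $H=(h_{i+j+\nu})_{i,j\in\mathbb Z}$, which has norm at most $r\eta$. Summing geometric series gives
$$\langle x^a,Hy^a\rangle=Q(\zeta),\qquad|\langle x^a,Hy^{a'}\rangle|\le\sum_{u\in\mathbb Z}\rho^{|u|}\,|h_{r+a-a'+u}|,$$
$$|\langle x^a,Hx^{a'}\rangle|\le\sum_{u\ge0}(u+1)\rho^u\,|h_{a+a'+\nu+u}|,\qquad|\langle y^a,Hy^{a'}\rangle|\le\rho^{\,r-o(r)}\eta.$$

Choose $a_1,\dots,a_K$ independently and uniformly from the $\ell$ allowed values. This choice is part of the analysis only. Every sum $a_s+a_t$, and every difference $a_s-a_t$ with $s\ne t$, takes each value with probability at most $1/\ell$.

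In the two series above, terms $h_k$ with $k\le4\ell$ contribute at most $\rho^{\,r-o(r)}\eta$. For the other terms, (14) and the Cauchy–Schwarz inequality bound the mean of $|h_k|\mathbb 1\{k>4\ell\}$ by $N_{4\ell+1}/\sqrt\ell$. Moreover, the inner products between distinct members of the list $x^{a_1},y^{a_1},\dots,x^{a_K},y^{a_K}$ have mean modulus $O(1/\ell)$.

By Markov's inequality, some choice has both of the following properties:

- The Gram matrix of the $2K$ vectors is $I+o(1)$.
- The matrix of the form $H$ on them is a direct sum of $K$ blocks $\begin{pmatrix}0&Q(\zeta)\\ \overline{Q(\zeta)}&0\end{pmatrix}$, up to an error of norm at most $CN_{4\ell+1}/\sqrt\ell+\rho^{\,r-o(r)}\eta$.

Truncating the vectors to the indices $\ell,\dots,r$ changes each by at most $\rho^{\,r-5\ell}$. It therefore preserves both properties, and $H$ becomes $H_\nu$.

Now map a vector $z$ in their span to $\sum_ov_o(z)$, summing over the $\gamma'=(1-o(1))\gamma$ roots at mutual distance $\nu$. By (15), this multiplies the form by $\gamma'(\gamma'-1)d^{-\nu/2}$. It multiplies squared norms by at most $\gamma'/\lambda$. The block matrix has each of $\pm|Q(\zeta)|$ as an eigenvalue $K$ times. Hence
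$$\beta\ge(1-o(1))\,\gamma\lambda\,d^{-\nu/2}\Big(|Q(\zeta)|-CN_{4\ell+1}/\sqrt\ell-\rho^{\,r-o(r)}\eta\Big).$$
By (17), the middle term contributes $O(\ell^{-1/4}\beta)$. Moving it to the left side completes the proof. ∎

## F Proof of Theorems 4 and 5

For regular weights, Bernstein's inequality and $|\theta_k|\le1$ give $\|q\|=\Theta(d^{r/2})$. Thus $\gamma(\theta)=\Theta(\gamma^*)=n^{\alpha+o(1)}$, and the propositions apply to all budgets used below.

For any attack within these budgets, let $\mathcal N$ and $E$ be as in Appendix C. Proposition 6 gives, simultaneously for all $\theta$,
$$\|\tilde A_\theta-\theta_0I-M\|\le n^{o(1)}\eta,\qquad M=q(d)\,w_1w_1^\top+q(\mu)\,w_2w_2^\top+E.\tag{18}$$
The three summands of $M$ act on mutually orthogonal subspaces. Put
$$\Sigma=\frac\tau{\tau-1}|q(\mu)|.$$
The vector $w_2$ is an eigenvector of $M$ whose eigenvalue has modulus $(1+o(1))\Sigma$.

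**Theorem 4(i).** Proposition 7 and (2) give $\|E\|\le(1-\varepsilon+o(1))\Sigma$. Regularity gives $|q(d)|/\Sigma\to\infty$ and $|\theta_0|+n^{o(1)}\eta=o(\Sigma)$. So the eigenvalue of $w_2$ has the second largest modulus in the spectrum of $M$, and is separated from the others by $\Omega(\Sigma)$. Weyl's inequality and the Davis–Kahan theorem give $\phi=\pm w_2/\|w_2\|+o(1)$. By Proposition 6, $\langle\phi,\chi\rangle^2\to(\tau-1)/\tau$.

**A criterion for blindness.** Suppose that $\eta>0$ and that the attack of Section 3 achieves
$$\beta\ge\gamma^{1/4}\eta\qquad\text{and}\qquad\beta\ge(1+\varepsilon/2)\Sigma.\tag{19}$$
Let $\phi$ be a unit eigenvector for one of the $K$ largest or $K$ smallest eigenvalues of $\tilde A_\theta-\theta_0I$, and call this eigenvalue $t$. By (18) and Weyl's inequality, $|t|\ge(1-o(1))\beta$.

Let $u$ be either $w_2/\|w_2\|$ or a unit vector in $\ker M$, and let $t'$ be its eigenvalue under $M$. Then $|t-t'|\ge c\beta$ by (19). On the other hand, (18) gives $|t-t'|\,|\langle\phi,u\rangle|\le n^{o(1)}\eta$. Therefore
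$$|\langle\phi,u\rangle|\le n^{o(1)}\gamma^{-1/4}=o(1).$$

The components of $\chi$ along $w_1$ and on $\mathcal N$ have norm $o(1)$. The rest of $\chi$ is a multiple of $w_2$ plus an orthogonal vector in $\ker M$. Hence $\langle\phi,\chi\rangle=o(1)$, uniformly in $\theta$.

The first inequality of (19) is part of Proposition 9. It remains to verify the second in each case.

**Theorem 4(ii).** Take $\gamma=\lfloor(1+\varepsilon)\gamma(\theta)\rfloor$. On the unit disc,
$$|Q'|\le\sum_{j\ge1}j\,d^{(r-j)/2}=O(\|q\|).$$
So some $\zeta$ with $|\zeta|=\rho$ satisfies $|Q(\zeta)|\ge(1-C(1-\rho))\|q\|$, where $C$ does not depend on $\rho$. Also $\rho^{\,r-o(r)}\eta=o(\|q\|)$. Proposition 9 and (2) give
$$\beta\ge(1+\varepsilon)\,\frac{b}{1-\alpha}\,\big(1-C(1-\rho)-o(1)\big)\,\Sigma.$$
Choosing $b$ close to $1-\alpha$ and $\rho$ close to 1 proves (19).

**Theorem 5.** Take $\gamma=\lfloor(1+\varepsilon)\gamma^*\rfloor$, $\zeta=\sqrt d/\mu$ and $\rho=\tau^{-1/2}$. Then $|Q(\zeta)|=\tau^{-r/2}|q(\mu)|$. The error term in Proposition 9 is
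$$\gamma\Lambda\,\rho^{\,r-o(r)}\eta=n^{o(1)}\eta=o(\beta).$$
Thus, simultaneously for all $\theta$ with $\eta>0$,
$$\beta\ge(1+\varepsilon-o(1))\,\frac b{1-\alpha}\,\Sigma.$$
Choosing $b$ close to $1-\alpha$ proves (19). The roots and gadgets were selected using only $G$ and the parameters, so the same attack serves every $\theta$. ∎
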